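Claude

*Autonomous unpublished manuscript*

Article

# A Global Subspace Method at Lanczos Cost for Canonical Correlation Analysis of a Fixed Number of Randomly Weighted Views

**Abstract:** Canonical correlation analysis of two views is an eigenvalue problem. With more views, maximizing the sum of correlations has non-global local maxima and is NP-hard in general. We show that, for a fixed number of views and components, randomizing the view weights removes the difficulty at large scale. The data remain arbitrary. For $t$ views, one component and uniformly distributed weights, the expected number of distinct local maximum values is at most $(2t)^{t-1}$, whatever the number $n$ of features. With equal weights that number is unbounded already for five views. For any weight distribution of bounded density and any fixed failure probability, we give a subspace method that reaches the global maximum of the weighted problem within $\varepsilon$ after $O(\log(1/\varepsilon))$ inexact eigenvalue computations. In exact arithmetic it needs $O(\varepsilon^{-1/2}\log(n/\varepsilon))$ cross-covariance products, the same order as the Lanczos method for a single eigenvector. No spectral gap is assumed and no covariance matrix is factorized. The constants grow at least exponentially with the number of views.

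**Keywords:** multi-set canonical correlation analysis; subspace method; global optimization; local maxima; smoothed analysis

## 1. Introduction

Multi-set canonical correlation analysis (MCCA) looks for projections of several data sets that are as correlated as possible [1,2]. Let $S_1,\dots,S_t$, $t\ge2$, be centered data matrices on the same samples. The $i$th view $S_i$ has $n_i$ rows, and $n=\sum_i n_i$. Put $C_{ij}=S_iS_j^T$, and assume that each $C_{ii}$ is positive definite, if necessary after adding a multiple of the identity. For $k\le\min_i n_i$ components, the sum-of-correlations problem is

$$\max_{X_i\in\mathbb R^{n_i\times k}} f(X):=\frac1{t-1}\sum_{i\ne j}\operatorname{trace}(X_i^TC_{ij}X_j),\quad\text{subject to}\quad X_i^TC_{ii}X_i=B_i .\tag{1}$$

The *weights* $B_i$ are positive semidefinite $k\times k$ matrices with $\sum_i\operatorname{trace}B_i=1$. For equal weights $B_i=I_k/(tk)$, the function $f$ is the average pairwise correlation. For $k=1$ the weights form a point of a simplex, and the correlation of views $i$ and $j$ is multiplied by $\sqrt{B_iB_j}$.

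For two views and equal weights, (1) is a generalized eigenvalue problem. Teng and Zhang [3] solved it by a Jacobi–Davidson method that avoids factorizations, and proved local cubic convergence. Global complexity bounds for two views appear in [4,5]. The conclusion of [3] raises the question of large scale MCCA and proposes the pencil

$$Kz=\lambda Mz,\qquad M=\operatorname{diag}(C_{11},\dots,C_{tt}),\qquad K=[C_{ij}]-M.\tag{2}$$

This pencil enforces only the sum of the normalizations [6]. For $t\ge3$ it does not in general solve (1), even when $k=1$.

Problem (1) is much less well understood. Its Lagrange equations form a multivariate eigenvalue problem, for which Chu and Watterson [7] counted $\prod_i 2n_i$ complex solutions when $k=1$ and the matrix is generic. It is NP-hard when $t$ is part of the input [8]. Scalable iterations [1,7,9] have no general guarantee of global optimality, and the semidefinite relaxation [8] need not be exact. For a fixed number $m$ of quadratic constraints there are global algebraic methods [10–12], but their cost bounds are powers of $n$ with exponents that grow with $m$. Global methods of Lanczos cost are known for the trust region problem [13], which has an exact convex relaxation.

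In this paper we study (1) in the spirit of smoothed analysis [14], and we randomize nothing but the weights. Problem (1) has

$$m=tk(k+1)/2$$

scalar constraints, so the weights range over a convex body of dimension $m-1$. We call a point of a convex body *$\phi$-random* if its density is at most $\phi$ times the uniform density. For example, shrink the body of weights by a factor $r$ about the equal weights and draw uniformly from the result. Then $\phi=r^{1-m}$.

For arbitrary data and $\phi$-random weights we prove two results.

- The expected number of distinct local maximum values of (1) is at most $\phi(2m)^{m-1}$, independently of $n$ (Theorem 1).
- For fixed $m$, $\phi$ and failure probability, $O(\log(1/\varepsilon))$ inexact eigenvalue computations solve (1) globally within $\varepsilon$. Their total cost is $O(\varepsilon^{-1/2}\log(n/\varepsilon))$ products with $K$ (Theorem 4). For $k=1$ they are instances of (2) with shifted diagonal blocks.

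Both rest on one observation. A local maximizer is one of the $m$ leading eigenvectors of a matrix that depends on the Lagrange multipliers, and the weights are the gradient of its eigenvalue. That eigenvalue is a difference of two convex functions whose gradients are bounded independently of $n$. Its gradient can therefore take a typical value only a bounded number of times. The argument applies to general quadratic equality constraints on a sphere, and we present it in that setting.

Several tools are borrowed. Inertia bounds for multipliers are classical in quadratic programming [15]. Collecting eigenvectors at sampled parameters is the basis of the subspace methods in [16,17]. Graphs of subdifferentials and Hessian determinants of differences of convex functions are studied in [18,19]. Our cells are versions of Macbeath regions, whose polars were used for polytope approximation in [20]. The volume estimate for them adapts Klartag's use of the logarithmic Laplace transform [21].

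Section 2 sets up the problem and counts local maximum values. Section 3 describes and analyzes the algorithm. Section 4 shows which features of the bounds are necessary, and Section 5 concludes. Proofs are collected in Appendix A.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $\partial g$ for the subdifferential of a convex function $g$. The polar of a symmetric convex body $E$ is $E^\circ=\{p:|p^Th|\le1\text{ for all }h\in E\}$. From here on, constants in $O(\cdot)$ are absolute unless other parameters are declared fixed. Arithmetic is exact.

Let $A_0,\dots,A_d\in\mathbb R^{N\times N}$ be symmetric, where $2\le m=d+1\le N$. Put

$$q(x)=(x^TA_1x,\dots,x^TA_dx)^T,\qquad H(u)=A_0+\sum_{i=1}^du_iA_i .$$

Assume that $\|A_0\|\le1$ and that $q(x)\in\mathbb B$ for unit vectors $x$. For $b\in\mathbb B$, consider

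$$\max x^TA_0x,\quad\text{subject to}\quad \|x\|=1\ \text{ and }\ q(x)=b.\tag{3}$$

Problem (1) has this form. Let $x$ list the entries of the matrices $C_{ii}^{1/2}X_i$, so that $N=kn\ge m$. Identify $\mathbb R^d$ isometrically with the $t$-tuples of symmetric $k\times k$ matrices of total trace zero, under the Frobenius norm. Then take

$$x^TA_0x=f(X),\qquad q(x)=\Big(X_i^TC_{ii}X_i-\tfrac{\|x\|^2}{tk}I_k\Big)_i,\qquad b=\Big(B_i-\tfrac1{tk}I_k\Big)_i.\tag{4}$$

The eigenvalues of the pencil $([C_{ij}],M)$ lie in $[0,t]$, so $\|A_0\|\le1$. The admissible $b$ form a convex body $\mathcal B$ with $\mathbb B/m\subseteq\mathcal B\subseteq\mathbb B$, and $q(x)\in\mathcal B$ for every unit $x$. The square roots $C_{ii}^{1/2}$ are used only in the analysis.

Let $\lambda_1(u)\ge\dots\ge\lambda_N(u)$ be the eigenvalues of $H(u)$. Put $\sigma_j=\lambda_1+\dots+\lambda_j$ and $\sigma_0=0$. By Ky Fan's principle,

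$$\sigma_j(u)=\max\Big\{\sum_{i\le j}z_i^TH(u)z_i:\ z_1,\dots,z_j\text{ orthonormal}\Big\},\tag{5}$$

so $\sigma_j$ is convex and $j$-Lipschitz.

An eigenvector of $H(u)$ has *depth* $j$ if exactly $j-1$ eigenvalues, counted with multiplicity, are larger than its own. If a unit eigenvector $x$ has depth $j$, then $\sigma_{j-1}$ is smooth near $u$. Together with the $j-1$ leading eigenvectors, $x$ attains the maximum in (5). Hence

$$q(x)+\nabla\sigma_{j-1}(u)\in\partial\sigma_j(u).\tag{6}$$

The algorithm works with a penalized objective. For $R\ge1$, define

$$\Psi(x)=x^TA_0x-R\|q(x)-b\|,\qquad \chi(u)=2\max\{\|u\|-R,0\}.$$

**Lemma 1.** *The following statements hold for every symmetric $A_0$, of any norm.*

*(a) Let $x$ be a local maximizer of (3) at which $x,A_1x,\dots,A_dx$ are linearly independent. Then $x$ is an eigenvector of depth at most $m$ of some $H(u)$.*

*(b) Some maximizer $x$ of $\Psi$ on the unit sphere is an eigenvector of depth $j\le m$ of some $H(u)$, where*

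$$\|u\|\le R,\qquad b-q(x)\in\partial\chi(u),\qquad \Psi(x)=\lambda_j(u)-u^Tb .$$

Let $N_j(b)$ be the number of $u\in\mathbb R^d$ for which $H(u)$ has a unit eigenvector $x$ of depth $j$ with $q(x)=b$. The next theorem is our first main result. It is proved with Lemma 1 in Appendix A.1.

**Theorem 1.** *Let $\mathcal K$ be a convex body containing $q(x)$ for all unit $x$. For $1\le j\le N$,*

$$\int N_j(b)\,db\le(2j-1)^d\operatorname{vol}\mathcal K.\tag{7}$$

*If $b$ is $\phi$-random in $\mathcal K$, the expected number of distinct objective values at local maximizers of (3) is at most $\phi(2m)^{m-1}$. In particular, this bound holds for (1) with arbitrary data and $\phi$-random weights.*

We count values because symmetric data can have a continuum of maximizers for every choice of weights.

## 3. The Main Algorithm

The method searches the space of multipliers with a decreasing tolerance $\eta$. It discards regions that cannot contain the multiplier of a maximizer, and it adds Ritz vectors found along the way to a search subspace $\mathcal V$.

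An *eigenvalue computation at $u$ with tolerance $\eta$* returns orthonormal vectors $z_1,\dots,z_m$ such that

$$z_j^TH(u)z_j\ge\lambda_j(u)-\eta/(8m^2),\qquad 1\le j\le m.\tag{8}$$

The vectors need not be close to eigenvectors, so no gap is required.

### 3.1. Cells in the Space of Multipliers

Near an eigenvalue crossing, the regions must be thin in some directions and long in others. Their shapes are read from the convex, $2m^2$-Lipschitz function $F=\chi+\sigma_1+\dots+\sigma_m$. Define

$$E_\eta(u)=\{h:\ F(u+h)+F(u-h)-2F(u)\le\eta\}.$$

This is a symmetric convex body that does not depend on $b$. The Lipschitz bound and the growth of $\chi$ give

$$\frac{\eta}{4m^2}\,\mathbb B\subseteq E_\eta(u)\subseteq\Big(\|u\|+R+\frac\eta4\Big)\mathbb B.\tag{9}$$

**Lemma 2.** *Let $E=E_\eta(u)$.*

*(a) We have $E/2\subseteq E_{\eta/2}(u)\subseteq E$. If $y\in u+E/8$, then $E/4\subseteq E_\eta(y)\subseteq4E$.*

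*(b) Suppose that $g$, $G$ and $F-G$ are convex, $\ell$ is affine, $\ell\le g\le G$, and $G(u)-\ell(u)\le\eta/2$. Then, for $y\in u+E/2$,*

$$0\le g(y)-\ell(y)\le2\eta\qquad\text{and}\qquad\partial g(y)\subseteq\nabla\ell+4\eta E^\circ.$$

*(c) Suppose that a symmetric polytope $P_0$ with $P_0/\gamma\subseteq E\subseteq P_0$ is given. Then $(m\gamma)^{O(m)}$ eigenvalue computations at points of $u+P_0$, with tolerance $\eta$, yield a symmetric polytope $P$ with $E/3\subseteq P\subseteq E$.*

A pair $(u,P)$ as in (c) is a *cell*, and its *region* is $u+P/8$. The next estimate plays the part of (7) at finite accuracy. Both lemmas are proved in Appendix A.2.

**Lemma 3.** *For every $\eta>0$,*

$$\eta^d\int_{\mathbb R^d}\big(\operatorname{vol}E_\eta(y)^\circ\big)^2\,dy\le m^{O(m)}\operatorname{vol}\mathbb B .$$

### 3.2. Subspace Expansion and Extraction

Put $\eta_0=96m^2R$. For a cell $(u,P)$, compute $z_1,\dots,z_m$ at $u$ and choose $v\in\partial\chi(u)$. The cell is *active* if $\|u\|\le\eta_0$ and

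$$b-q(z_j)-v\in8\eta P^\circ\quad\text{for some }j\le m.\tag{10}$$

When $\|u\|<R$, this says that one Ritz vector nearly satisfies the constraints, in a norm adapted to the cell.

**Algorithm 1.** Given $b$, $R$ and $\varepsilon$:

1. Set $\eta=\eta_0$ and $\mathcal V=\{0\}$. Take $u=0$ as the only candidate.
2. Scan the candidates. Skip $u$ if $u\in u'+P'/16$ for a cell $(u',P')$ already built at this tolerance. Otherwise build a cell $(u,P)$, compute $z_1,\dots,z_m$ at $u$, and add them to $\mathcal V$.
3. Let $\nu_\eta$ be the number of active cells at this tolerance. If $12m\nu_\eta\eta\le\varepsilon$, go to step 5.
4. For each active cell $(u,P)$, cover its region by $m^{O(m)}$ translates of $2^{-11}P$ centered in that region. Take these centers as the new candidates, halve $\eta$, and go to step 2.
5. Return a unit vector $\tilde x\in\mathcal V$ that maximizes $\Psi$ over the unit sphere of $\mathcal V$ within $\varepsilon/2$.

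Some comments on the steps follow.

(1) In step 2, Lemma 2(c) applies to the first cell with $P_0=[-\eta_0,\eta_0]^d$ and $\gamma=4m^3$, by (9). For a candidate produced from $(u,P)$, it applies with $P_0=12P$ and $\gamma=96$, by Lemma 2(a). Thus an active cell causes $m^{O(m)}$ eigenvalue computations at the next tolerance. Every point at which a computation is made has norm $O(m^3R)$.

(2) Step 5 is a problem in $D=\dim\mathcal V$ variables. A unit vector satisfies $\Psi(x)\ge c$ exactly when there are real $\alpha,\beta$ with
$$x^TA_0x-c=\alpha^2,\qquad \alpha^4-R^2\|q(x)-b\|^2=\beta^2 .$$
Summing squares combines these equations and $\|x\|^2=1$ into one quartic equation in $m+3$ quadratic forms. By [11] (Theorem 1.2), a solution of such an equation can be found, or shown not to exist, in $D^{O(m)}$ operations. Bisection on $c$ completes the step.

(3) For MCCA with $k=1$, the point $u$ is a tuple of shifts $(\Lambda_1,\dots,\Lambda_t)$. The eigenvalue problem at $u$ is
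$$\Big(\tfrac1{t-1}K+\operatorname{diag}(\Lambda_1C_{11},\dots,\Lambda_tC_{tt})\Big)z=\lambda Mz .$$
Any solver that achieves (8) may be used, including one of Jacobi–Davidson type. Our product counts are for randomized block Lanczos.

### 3.3. Global Optimality and Cost

The stopping test is valid for every $b$. Randomness enters only in the cost. The next two theorems are proved in Appendices A.3 and A.4.

**Theorem 2.** *Suppose that all eigenvalue computations satisfy (8). For every $b\in\mathbb B$, at each visit to step 3,*

$$\max_{\|x\|=1}\Psi(x)-\max_{x\in\mathcal V,\ \|x\|=1}\Psi(x)\le6m\nu_\eta\eta.\tag{11}$$

*Hence, if Algorithm 1 stops, $\tilde x$ maximizes $\Psi$ over the whole unit sphere within $\varepsilon$.*

**Theorem 3.** *Let $b$ be $\phi$-random in $\mathbb B$, let $R\ge1$ be nonrandom, and let $0<\varepsilon,\delta\le1/2$. Use randomized block Lanczos for the eigenvalue computations. With probability at least $1-\delta$, all of them satisfy (8) and Algorithm 1 stops after at most*

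$$m^{O(m)}\,\frac\phi\delta\,\log\frac{R\phi}{\varepsilon\delta}\tag{12}$$

*of them. On the same event, $\dim\mathcal V$ obeys a bound of the form (12), and the number of products with each $A_i$ is at most*

$$m^{O(m)}\Big(\frac\phi\delta\Big)^{3/2}\sqrt{\frac R\varepsilon}\;\log\frac{NR\phi}{\varepsilon\delta}.\tag{13}$$

For the general problem (3), take $R=3/\varepsilon$. If (3) is feasible with optimal value $f_*$, then $\Psi(\tilde x)\ge f_*-\varepsilon$. This gives $\tilde x^TA_0\tilde x\ge f_*-\varepsilon$ and $\|q(\tilde x)-b\|\le\varepsilon$, and the count (12) is still logarithmic in $1/\varepsilon$.

For MCCA, $R$ can be chosen independently of $\varepsilon$ and the constraints can be met exactly. This gives our second main result, proved in Appendix A.5.

**Theorem 4.** *Consider (1) with arbitrary data and $\phi$-random weights, and let $0<\varepsilon,\delta\le1/2$. Suppose that the spectrum of $M$ lies in a known interval $[a,\kappa a]$, $a>0$. With probability at least $1-\delta$, Algorithm 1 with a suitable $R$, followed by a normalization in each view, returns a feasible $X$ with $f(X)$ within $\varepsilon$ of the global maximum of (1), using at most*

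$$m^{O(m)}\,\frac\phi\delta\,\log\frac{\phi}{\varepsilon\delta}$$

*eigenvalue computations and at most*

$$m^{O(m)}\Big(\frac\phi\delta\Big)^{2}\frac1{\sqrt\varepsilon}\,\log\frac{n\phi}{\varepsilon\delta}$$

*products with $K$. The bound for products with $M$ is larger by a factor $\sqrt\kappa\log(\kappa\phi/(\varepsilon\delta))$. The data are accessed only through these products.*

## 4. Examples

The following examples are analytical. They all have $k=1$ and $C_{ii}=I$. We specify positive definite matrices $[C_{ij}]$, since each such matrix comes from some centered data set.

**Example 1.** We show that Theorem 1 has no counterpart for equal weights. For every $L$, five views of dimension $L+2$ can have $L$ distinct local maximum values.

Let $\mathbb S$ be the unit circle in the plane $\{\theta\in\mathbb R^3:\sum_i\theta_i=0\}$, and let $a=1/100$. For $\theta\in\mathbb S$, define $w=w(\theta)\in\mathbb R^4$ by $w_i=1+a\theta_i$ for $i\le3$ and $\sum_{i\le4}1/w_i=4$. Put

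$$\ell_\theta(y)=w^Ty-4,\qquad y(\theta)=(w_i^{-2})_{i\le4},\qquad g(\theta)=\Big(\tfrac{4+a/4}{3}\mathbf 1_3-\tfrac14\theta,\ 0\Big),\qquad e(\theta)=2y(\theta)-g(\theta).$$

The entries of $g(\theta)$ and $e(\theta)$ lie in $[0,3]$. By the Cauchy–Schwarz inequality, $y\ge0$ and $\ell_\theta(y)\le0$ imply $\sum_i\sqrt{y_i}\le4$, with equality only at $y=y(\theta)$. Writing $w'=w(\theta')$, we also have

$$\ell_{\theta'}(g(\theta))=\frac a8\|\theta-\theta'\|^2,\qquad \ell_{\theta'}(y(\theta))=\sum_i\frac{(w_i'-w_i)^2}{w_i^2w_i'}\le2a^2\|\theta-\theta'\|^2 .$$

Therefore $\ell_{\theta'}(e(\theta))\le0$, with equality only for $\theta'=\theta$.

Angle doubling maps the unit vectors $z\in\mathbb R^2$ onto $\mathbb S$ by a quadratic map $\theta(z)$. Fix distinct points $\theta^1,\dots,\theta^L\in\mathbb S$. For $i\le4$, let $G_i$ be the direct sum of the $2\times2$ matrix representing $z\mapsto g(\theta(z))_i$ and $\operatorname{diag}(e(\theta^1)_i,\dots,e(\theta^L)_i)$. Set $C_{i5}=C_{5i}=G_i^{1/2}/4$, and let the other cross-covariances vanish. Maximizing over the first four views leaves a positive multiple of $\sum_i(x^TG_ix)^{1/2}$ on the unit sphere.

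The vector $(x^TG_ix)_i$ is a convex combination of one $g(\theta)$ and the $e(\theta^l)$. Applying $\ell_\theta$ shows that the maximum is $4$. It is attained at finitely many points, namely those with $\theta=\theta^l$ and mass $1/2$ on each of $g(\theta^l)$ and $e(\theta^l)$, for some $l$. Now multiply $e(\theta^l)$ by $1+l\zeta$. For small $\zeta>0$, each of these isolated maximizers has a local maximizer nearby, of value $4+l\zeta+o(\zeta)$. The $L$ values are distinct.

By contrast, Theorem 1 bounds the average over all weights by $10^4$ for every $L$.

**Example 2.** The bound in Theorem 1 must grow exponentially with $t$. Take $n_i=1$ and all cross-correlations nonzero. Every feasible point is isolated, and for almost all weights the objective takes $2^{t-1}$ distinct values.

**Example 3.** The order $\varepsilon^{-1/2}\log n$ in Theorem 4 cannot be lowered for fixed $t$ and $\phi$. Simchowitz, El Alaoui and Recht [22] give random symmetric matrices, of bounded norm with high probability and of order $n$ at least a fixed power of $1/\varepsilon$, with the following property. Every adaptive algorithm needs $\Omega(\varepsilon^{-1/2}\log n)$ products to find, with constant probability, a vector whose Rayleigh quotient is within $\varepsilon$ of the largest eigenvalue.

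Shift and scale such a matrix to a positive semidefinite $C_{12}$ of norm less than one, and leave the other views uncorrelated. The objective is then $2\sqrt{B_1B_2}\,x^TC_{12}y/(t-1)$ for unit $x,y$. With probability close to one, $B_1B_2$ exceeds a positive constant. Since $x^TC_{12}y\le\max\{x^TC_{12}x,\,y^TC_{12}y\}$, a solver for (1) also solves the eigenvalue problem.

## 5. Conclusions

For a fixed number of randomly weighted views and a fixed number of components, MCCA behaves much like an eigenvalue problem. The expected number of its local maximum values does not grow with the number of features. With any fixed confidence, its global maximum can be approximated by logarithmically many eigenvalue computations, at the order of cost of one Lanczos run.

These are theoretical results. The constants $m^{O(m)}$ are large, and we have not tested the algorithm numerically. The cost bounds concern the weighted problem and deteriorate as the distribution of the weights concentrates. For $k=1$ and uniform weights, it remains open where the largest expected number of local maximum values lies between $2^{t-1}$ and $(2t)^{t-1}$.

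## Appendix A

### Appendix A.1

**Proof of Lemma 1.** Suppose that $H(u)x=\mu x$, and that $h^T(H(u)-\mu I)h\le0$ for all $h$ orthogonal to $x,A_1x,\dots,A_dx$. The same inequality then holds on the span of these $h$ and $x$, which has codimension at most $d$. Hence $\mu\ge\lambda_m(u)$, that is, $x$ has depth at most $m$. In case (a), the two hypotheses are the first- and second-order necessary conditions.

For (b), replace $\|q(x)-b\|$ in $\Psi$ by $(\|q(x)-b\|^2+\zeta^2)^{1/2}$. Let $x$ be a maximizer and put

$$u=R\,(b-q(x))\big(\|q(x)-b\|^2+\zeta^2\big)^{-1/2}.$$

Stationarity gives $H(u)x=\mu x$. For a unit $h$ as above, the objective at $x\cos s+h\sin s$ differs from its maximum by $s^2h^T(H(u)-\mu I)h+o(s^2)$. So again $\mu\ge\lambda_m(u)$.

Let $\zeta\to0$ along a subsequence on which $x$ and $u$ converge. The limit $x$ maximizes $\Psi$ and is an eigenvector of depth $j\le m$. Moreover, $\|u\|\le R$ and $u^T(b-q(x))=R\|b-q(x)\|$. This identity gives $\Psi(x)=\lambda_j(u)-u^Tb$. It also shows that $b-q(x)$ either vanishes or is a positive multiple of $u$ with $\|u\|=R$. As $\|b-q(x)\|\le2$, we obtain $b-q(x)\in\partial\chi(u)$. $\square$

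**Proof of Theorem 1.** Every $w\in\mathbb R^d$ has a unique decomposition $w=u+p$ with $p\in\partial\sigma_j(u)$. The proximal map $w\mapsto u(w)$ is $1$-Lipschitz and is the gradient of a convex function [23] (Section 31). Almost everywhere, its derivative $J$ is therefore symmetric with $0\preceq J\preceq I$.

Let $\Omega$ be the open set of $w$ with $\lambda_{j-1}(u(w))>\lambda_j(u(w))$, or $\Omega=\mathbb R^d$ if $j=1$. On $\Omega$, define the locally Lipschitz maps

$$T_\pm(w)=w-u(w)\pm\nabla\sigma_{j-1}(u(w)).$$

By (6), $N_j(b)\le\#T_-^{-1}(b)$.

The derivatives of these maps are $I-J\pm GJ$, where $G=\nabla^2\sigma_{j-1}(u(w))\succeq0$. Any positive semidefinite $Y$ satisfies $-(Y+G)\preceq Y-G\preceq Y+G$, and hence $|\det(Y-G)|\le\det(Y+G)$. Take $Y=J^{-1}-I$ and multiply by $\det J$, treating singular $J$ by continuity. This gives

$$|\det DT_-|\le\det DT_+\quad\text{almost everywhere on }\Omega.\tag{A1}$$

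Next, $T_+(w)\in\partial(\sigma_j+\sigma_{j-1})(u(w))$, and this set lies in $(2j-1)\mathcal K$ by (5). The pair $(u(w),T_+(w))$ determines $w$. Thus, if $T_+$ takes a value twice, the convex conjugate of $\sigma_j+\sigma_{j-1}$ has two subgradients at that value. Such values form a null set. The area formula and (A1) now yield

$$\int N_j(b)\,db\le\int_\Omega|\det DT_-|\le\int_\Omega\det DT_+=\int\#T_+^{-1}(p)\,dp\le(2j-1)^d\operatorname{vol}\mathcal K.$$

By Sard's theorem, for almost every $b$ the independence condition of Lemma 1(a) holds at all feasible points. Every local maximum value then equals $\lambda_j(u)-u^Tb$ for some $j\le m$ and some $u$ counted by $N_j(b)$. Finally, convexity of $s^d$ gives

$$\sum_{j=1}^m(2j-1)^d\le\frac12\int_0^{2m}s^d\,ds=(2m)^{m-1}.$$

For (1), take $\mathcal K=\mathcal B$. $\square$

### Appendix A.2

**Proof of Lemma 2.** (a) The second difference of $F$ at a fixed point is convex in $h$ and vanishes at $h=0$. This gives the first claim.

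Subtract from $F$ a supporting affine function at $u$. Then $F\ge0$ everywhere and $F\le\eta$ on $u+E$. For $y\in u+E/2$ and $h\in E/2$, the second difference at $y$ is at most $2\eta$. Hence $E/4\subseteq E_\eta(y)$. If $y\in u+E/8$, it follows that $u\in y+E_\eta(y)/2$. Exchanging $u$ and $y$ gives $E_\eta(y)/4\subseteq E$.

(b) The function $G-\ell$ is nonnegative, and its second differences are at most those of $F$. For $h\in E$,

$$(G-\ell)(u+h)+(G-\ell)(u-h)\le\eta+2(G-\ell)(u)\le2\eta.$$

So $0\le g-\ell\le2\eta$ on $u+E$. For $p\in\partial g(y)$, the subgradient inequality at $y\pm h/2$ gives $|(p-\nabla\ell)^Th|\le4\eta$.

(c) By (5) and (8), one eigenvalue computation underestimates $F$ by at most $\eta/8$. Second differences can therefore be estimated within $\eta/4$. Cover $P_0$ by $(m\gamma)^{O(m)}$ translates of $P_0/(16\gamma)$ centered in $P_0$. Accept a center $h$ if its estimated second difference is at most $3\eta/4$, and let $P$ be the convex hull of the accepted $\pm h$.

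Accepted centers lie in $E$, and every center in $E/2$ is accepted. Each point of $7E/16$ is within $E/16$ of a center, and that center lies in $E/2$. Thus $7E/16\subseteq P+E/16$. Comparing support functions gives $3E/8\subseteq P$. $\square$

**Proof of Lemma 3.** The conjugate $F^*$ has a domain with nonempty interior, contained in $2m^2\mathbb B$. Define

$$\Phi(y)=\eta\log\int\exp\Big(\frac{y^Tp-F^*(p)}\eta\Big)dp .$$

Let $\pi_y$ be the probability density proportional to the integrand, and let $\Sigma_y\succ0$ be its covariance. Then $\nabla\Phi(y)$ is the mean of $\pi_y$, and $\nabla^2\Phi(y)=\Sigma_y/\eta$. Hence $\nabla\Phi$ maps $\mathbb R^d$ injectively into $2m^2\mathbb B$, and

$$\int\det(\Sigma_y/\eta)\,dy\le(2m^2)^d\operatorname{vol}\mathbb B.\tag{A2}$$

Fix $y$. Put $\Delta(p)=F(y)+F^*(p)-y^Tp\ge0$ and $W=\{p:\Delta(p)\le\eta\}$. Since $\pi_y$ is proportional to $e^{-\Delta/\eta}$, we have $\pi_y\le e/\operatorname{vol}W$. The entropy of $\pi_y$ is therefore at least $\log(\operatorname{vol}W/e)$. It is at most the entropy of a Gaussian with covariance $\Sigma_y$. So

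$$(\operatorname{vol}W)^2\le e^2(2\pi e)^d\det\Sigma_y.\tag{A3}$$

The set $W$ is the $\eta$-subdifferential of $F$ at $y$. Its support function is [23] (Section 23)

$$h\mapsto\inf_{s>0}\frac{F(y+sh)-F(y)+\eta}{s}.$$

Subtract a supporting affine function so that $F\ge F(y)=0$. This only translates $W$, and it makes the support function nonnegative.

Let $h$ be on the boundary of $E_\eta(y)$. After a change of sign if necessary, $F(y+h)\ge\eta/2$. The quotient above is at least $\eta$ for $s\le1$, and at least $\eta/2$ for $s\ge1$ by convexity. Consequently $W-W\supseteq(\eta/2)E_\eta(y)^\circ$. The Rogers–Shephard inequality $\operatorname{vol}(W-W)\le\binom{2d}{d}\operatorname{vol}W$ [24] gives

$$\operatorname{vol}W\ge(\eta/8)^d\operatorname{vol}E_\eta(y)^\circ.$$

Insert this in (A3) and apply (A2). $\square$

### Appendix A.3

**Proof of Theorem 2.** We first check that the regions built at tolerance $\eta/2$ cover the active regions at tolerance $\eta$. Let $y$ lie in the region of an active cell $(u,P)$. Then $y\in u_1+2^{-11}P$ for a candidate $u_1$, and $u_1\in u_2+P_2/16$ for a new cell $(u_2,P_2)$, possibly with $u_2=u_1$. By Lemma 2(a),

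$$P\subseteq8E_{\eta/2}(u_1)\subseteq32E_{\eta/2}(u_2)\subseteq96P_2 .$$

Hence $y\in u_2+P_2/8$.

Now fix a visit to step 3, and let $Q$ be the orthogonal projector onto $\mathcal V^\perp$. For $\tau\ge0$, put

$$\psi(\tau)=\max_{\|x\|=1}\big(\Psi(x)-\tau\|Qx\|^2\big).$$

The function $\psi$ is continuous. Its value at $0$ is the first maximum in (11). By compactness, its limit at infinity is the second.

Fix $\tau$, and let $\sigma_j^\tau$ be the sum of the $j$ largest eigenvalues of $H(\cdot)-\tau Q$. Apply Lemma 1(b) and (6) with $A_0-\tau Q$ in place of $A_0$. We obtain $j\le m$ and $y$ with $\|y\|\le R$ such that

$$b\in\partial(\sigma_j^\tau+\chi)(y)-\partial\sigma_{j-1}^\tau(y),\qquad \psi(\tau)=(\sigma_j^\tau+\chi)(y)-\sigma_{j-1}^\tau(y)-y^Tb.\tag{A4}$$

Here we used $\chi(y)=0$.

Suppose that $y$ lies in the region of a cell $(u,P)$ built at some tolerance $\eta'\ge\eta$, with vectors $z_i$ and subgradient $v$. Define the affine functions

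$$\ell_+(\xi)=\sum_{i\le j}z_i^TH(\xi)z_i+\chi(u)+v^T(\xi-u),\qquad \ell_-(\xi)=\sum_{i<j}z_i^TH(\xi)z_i .$$

Since $Qz_i=0$, Ky Fan's principle gives

$$\ell_+\le\sigma_j^\tau+\chi\le\sigma_j+\chi,\qquad \ell_-\le\sigma_{j-1}^\tau\le\sigma_{j-1}.\tag{A5}$$

By (8), Lemma 2(b) applies to both chains. Since $\nabla\ell_+-\nabla\ell_-=q(z_j)+v$, it turns (A4) into

$$b-q(z_j)-v\in8\eta'P^\circ,\qquad \big|\psi(\tau)-\big(z_j^TH(u)z_j+\chi(u)-u^Tb\big)\big|\le3\eta'.\tag{A6}$$

In the second bound, replacing the two convex functions by $\ell_\pm$ costs at most $2\eta'$. Replacing $y$ by $u$ costs at most $\eta'$, because $y-u\in P/8$.

Also, (9) gives $\|u\|\le R+(\|u\|+R+\eta_0/4)/8$, so $\|u\|\le\eta_0$. The cell is therefore active.

The first region contains $R\mathbb B$, by (9). By induction and the covering property, $y$ lies in an active region at every tolerance down to $\eta$. By (A6), $\psi(\tau)$ then belongs to one of $m\nu_\eta$ intervals of length $6\eta$. These intervals do not depend on $\tau$. The range of $\psi$ is an interval covered by them, so its length is at most $6m\nu_\eta\eta$. $\square$

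### Appendix A.4

**Proof of Theorem 3.** *The number of active cells.* Assume for now that (8) always holds. Fix a tolerance $\eta$ and write $E(y)=E_\eta(y)$.

The sets $u+E(u)/1000$ for distinct cells at this tolerance are disjoint. Indeed, suppose that those of $u$ and an earlier center $u'$ meet. Lemma 2(a) gives $E(u)\subseteq16E(u')$. Then $u-u'\in17E(u')/1000\subseteq P'/16$, so $u$ would have been skipped.

By John's ellipsoid theorem, $\operatorname{vol}E\cdot\operatorname{vol}E^\circ\ge m^{-O(m)}$ for every symmetric convex body $E\subset\mathbb R^d$. With Lemma 2(a), this yields

$$\int_{u+E(u)/1000}\operatorname{vol}E(y)^\circ\,dy\ge m^{-O(m)}.\tag{A7}$$

Let $p_j(y)$ be the least-norm subgradient of $\sigma_j+\chi$ at $y$, minus that of $\sigma_{j-1}$. This measurable function does not depend on $b$ or on the run of the algorithm.

Suppose that a cell satisfies (10) with index $j$, and let $y\in u+E(u)/1000$. Lemma 2(b) and (A5) with $\tau=0$ give $p_j(y)-q(z_j)-v\in8\eta E(u)^\circ$. Since $P^\circ\subseteq3E(u)^\circ$ and $E(u)^\circ\subseteq4E(y)^\circ$,

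$$b\in p_j(y)+128\,\eta E(y)^\circ .$$

Summing (A7) over the active cells gives

$$\nu_\eta\le Z_\eta(b):=m^{O(m)}\sum_{j\le m}\int\operatorname{vol}E(y)^\circ\ \mathbf 1\{b\in p_j(y)+128\eta E(y)^\circ\}\,dy .$$

The event in the integrand has probability at most $\phi(128\eta)^d\operatorname{vol}E(y)^\circ/\operatorname{vol}\mathbb B$. By Fubini's theorem and Lemma 3, there is $\Gamma=m^{O(m)}$ such that

$$\mathbb E\,Z_\eta(b)\le\Gamma\phi\quad\text{for every }\eta>0.\tag{A8}$$

*Termination.* Let $\eta_*$ be the first of $\eta_0,\eta_0/2,\dots$ that is at most $\varepsilon\delta/(48m\Gamma\phi)$. Let $L=O(\log(m\Gamma R\phi/(\varepsilon\delta)))$ be the number of tolerances down to $\eta_*$. By (A8) and Markov's inequality, with probability at least $1-3\delta/4$,

$$Z_{\eta_*}\le\frac{4\Gamma\phi}\delta,\qquad \sum_{\eta\ge\eta_*}Z_\eta\le\frac{4L\Gamma\phi}\delta,\qquad \sum_{\eta\ge\eta_*}\frac{Z_\eta}{\sqrt\eta}\le\frac{16\Gamma\phi}{\delta\sqrt{\eta_*}}.\tag{A9}$$

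The first inequality makes the algorithm stop by tolerance $\eta_*$. The second, with comment (1), gives (12). Each cell adds at most $m$ dimensions to $\mathcal V$.

*The cost of one computation.* We recall the usual block Lanczos argument, as in [25]. Scale $H$ so that $\|H\|\le1$, and let $0<\gamma\le1$ be the required eigenvalue accuracy. Let $\Xi$ be an $N\times m$ Gaussian matrix, let $\Xi_j$ be its first $j$ columns, and let $U_j$ hold $j$ leading eigenvectors of $H$.

A shifted Chebyshev polynomial $r$ of degree $s$ is bounded by $1$ on $[-2,\lambda_j-\gamma/2]$ and is at least $T=\frac12e^{cs\sqrt\gamma}$ on $[\lambda_j,\infty)$, where $c>0$ is absolute. Every nonzero vector in the $j$-dimensional range of $r(H)\Xi_j$ therefore has Rayleigh quotient at least

$$\lambda_j-\gamma/2-2\big(\|\Xi\|\,\|(U_j^T\Xi_j)^{-1}\|/T\big)^2 .$$

With probability at least $1-\delta'$, the product of the two norms is at most $(N/\delta')^{O(1)}$ for all $j\le m$. By the Courant–Fischer theorem, $s=O(\gamma^{-1/2}\log(N/(\gamma\delta')))$ block steps then give all $m$ Ritz values within $\gamma$.

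By comment (1), condition (8) is met with $1/\gamma=O(m^5R/\eta)$. Use a fresh $\Xi$ and $\delta'=\delta/(8i^2)$ in the $i$th computation. The total failure probability is less than $\delta/4$. Summing the costs with the last inequality of (A9) gives (13). The products needed to project the $A_i$ onto $\mathcal V$ fit within the same bound. $\square$

### Appendix A.5

**Proof of Theorem 4.** Use the formulation (4). Since $\mathbb B/m\subseteq\mathcal B\subseteq\mathbb B$, the vector $b$ is $m^d\phi$-random in $\mathbb B$.

Put $\beta=\delta/(2\phi m^2)$. The weights with $B_i\succeq\beta I_k$ for all $i$ form the body $(1-tk\beta)\mathcal B$. They therefore occur with probability at least $1-\phi\,d\,tk\beta\ge1-\delta/2$. Apply Theorem 3 with $R=2/\sqrt\beta$ and failure probability $\delta/2$. The bounds (12) and (13) imply the stated counts of eigenvalue computations and of products with $K$.

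*Normalization.* Let $\tilde X_i$ be the matrices that correspond to $\tilde x$, and put $G_i=\tilde X_i^TC_{ii}\tilde X_i$. Write $\tilde X_i=U_iG_i^{1/2}$ with $U_i^TC_{ii}U_i=I_k$, and return $X_i=U_iB_i^{1/2}$. This point is feasible. Let $x$ be the corresponding unit vector.

The matrix $D_i=B_i^{1/2}-G_i^{1/2}$ satisfies $B_i^{1/2}D_i+D_iG_i^{1/2}=B_i-G_i$. If $B_i\succeq\beta I_k$, this Sylvester operator is symmetric with eigenvalues at least $\sqrt\beta$. Hence $\|x-\tilde x\|\le\|q(\tilde x)-b\|/\sqrt\beta$, and

$$f(X)\ge\tilde x^TA_0\tilde x-2\|x-\tilde x\|\ge\Psi(\tilde x).$$

Since $\Psi=f$ at feasible points, Theorem 2 shows that $f(X)$ is within $\varepsilon$ of the global maximum.

*Avoiding square roots.* In the original coordinates, $H(u)$ is a symmetric pencil $(\hat H,\hat M)$ with $\hat M=I_k\otimes M$. A product with $\hat H$ costs $k$ products with $K$ and $k$ with $M$.

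Chebyshev approximation of $s^{-1/2}$ on $[a,\kappa a]$ [26] (Theorem 8.2) gives a polynomial $r$ of degree $O(\sqrt\kappa\log(2\kappa/\gamma))$ such that $W=r(\hat M)$ satisfies $\|W\hat MW-I\|\le\gamma$. The Rayleigh quotient of $W\hat HW$ at $y$ and that of the pencil at $Wy$ then differ by at most $\gamma\|H(u)\|$.

Run block Lanczos on $W\hat HW$, multiply its $m$ leading Ritz vectors by $W$, and apply Rayleigh–Ritz for the pencil on their span. By the Courant–Fischer theorem, this adds at most $2\gamma\|H(u)\|$ to each eigenvalue error. Thus (8) holds after $\gamma$ is reduced by a constant factor. The degree of $r$ gives the stated factor for products with $M$. All remaining steps use the data only through products with $K$ and $M$. $\square$
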